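\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\convw}{\rightsquigarrow}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{Central Limit Theorems for Localized Partial Sums\\ with Vanishing Long-Run Variance}
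\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition is established for the asymptotic normality of arbitrarily weighted sums of a stationary time series or lattice random field whose cumulants of all orders exist and decay exponentially. The spectral density may have zeros, and the variance of the sums may tend to zero at any speed. In particular, a standardized sum is asymptotically normal whenever its largest correlation with a single observation tends to zero. This statement fails under stretched exponential decay. The proof rests on a factorization of the higher order spectra, which is derived from Hilbert's syzygy theorem.
For non-zero locally stationary arrays with the same cumulant decay and smooth dependence on rescaled time, the suitably normalized localized partial sum process is shown to converge to a non-zero Gaussian random distribution, whether or not the long-run variance vanishes. The covariance of the limit is a differential operator. Applications to trend testing and to point processes are given.
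\end{abstract}

\noindent\textbf{Keywords:} Weighted Sums; Local Stationarity; Long-Run Variance; Cumulants; Random Distributions; Hyperuniformity

\noindent\textbf{MSC Classification:} 60F05, 60F17, 60G60, 62M10, 62M15

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Central limit theorems for dependent data come with two kinds of hypotheses. The first kind limits the strength of the dependence. The second requires the variance of the sum to be large, usually through a positive long-run variance or a positive spectral density. Hypotheses of the second kind do not follow from weak dependence, are hard to verify in non-linear models, and are false in important cases. The long-run variance is zero for a weakly dependent series that has been differenced or high-pass filtered. It is zero by definition for the hyperuniform fields and point processes of statistical physics.

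For ordinary partial sums, some hypothesis of this kind is unavoidable. If $\eps_i=\eta_i-\eta_{i-1}$ with i.i.d. $\eta_i$, then $\eps_1+\dots+\eps_n=\eta_n-\eta_0$. The obstruction is caused by the two jumps of the weight function. For a smooth, compactly supported $\phi$, the sum $\sum_i\phi(i/n)\eps_i$ is a combination of the $\eta_i$ with coefficients close to $-\phi'(i/n)/n$. After standardization it is asymptotically normal, although its variance tends to zero.

Smooth weights are the natural ones for the localized partial sum process
\begin{equation*}
G_n(t)=\frac{1}{\sqrt n\,h_n}\sum_{i=1}^n\eps_{i,n}K\Big(\frac{i/n-t}{h_n}\Big),\qquad t\in[0,1],
\end{equation*}
of a centered array $\eps_{i,n}$, with kernel $K$ and bandwidth $h_n$. \citet[Theorem 1]{heinrichs2026} regards $G_n$ as a random distribution. He proves convergence to a heteroscedastic white noise for piecewise locally stationary arrays with geometrically decaying physical dependence, provided that the long-run variance is bounded away from zero. We ask what happens without this proviso and, more generally, which weighted sums of a weakly dependent process are asymptotically normal.

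Our main result answers the general question for stationary fields $(X_x)_{x\in\Z^d}$ whose cumulants of all orders decay exponentially. Time series are the case $d=1$, and vector-valued observations are allowed. For $S_n=\sum_xw_n(x)X_x$ with arbitrary weights and non-zero variance, we show that
\begin{equation}\label{eq:intro}
\max_x|\operatorname{Corr}(S_n,X_x)|\to0\qquad\text{implies}\qquad\frac{S_n-\ex[S_n]}{\sqrt{\var(S_n)}}\convw\Nc(0,1).
\end{equation}
For i.i.d. observations, the hypothesis is the classical condition $\max_xw_n(x)^2/\sum_xw_n(x)^2\to0$; see \citet{eicker1963}. As in that case, it is also necessary unless the closed linear span of the field contains a non-degenerate Gaussian variable. Theorem \ref{thm:main} gives a necessary and sufficient condition that covers this exception too. The implication \eqref{eq:intro} is false if the cumulants only decay like $\exp(-|x|^\gamma)$, for any $\gamma<1$.

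The proof has to show that the cancellations which make the variance small also occur in each argument of the higher cumulants. Exponential decay makes all cross-spectra analytic, so finitely many of them generate the others. We prove that the spectrum of any order $m\ge d+2$ factors through these generators in all $m$ frequencies at once. The difficulty is that the frequencies sum to zero and cannot be varied separately. For a scalar time series, it suffices to divide by finitely many zeros. For $d\ge2$ there is an algebraic obstruction at low orders, and Hilbert's syzygy theorem shows that it disappears from order $d+2$ on. By a theorem of \citet{janson1988}, the high orders are all that is needed.

A second contribution concerns locally stationary arrays with exponentially decaying cumulants. If the array depends smoothly on rescaled time and is not identically zero, then $n^kG_n$ converges to a non-zero Gaussian random distribution, for an explicit integer $k\ge0$ and every bandwidth $h_n\to0$. White noise is the case $k=0$. If the dependence on time is only H\"older of order $s$, a smoothly weighted sum is still asymptotically normal when its variance is at least $n^{-2s+\delta}$ for some $\delta>0$. For time series, this fails with $\delta=0$. For time series driven by i.i.d. innovations, with a smooth filter and geometric decay of the physical dependence measure, the functional limit theorem needs only two moments.

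Three lines of earlier work are closest to ours. First, weighted sums of mixing sequences were treated by \citet{rosenblatt1961} for a positive spectral density, and by \citet{peligrad1997} when the variance is comparable to the sum of the squared weights. Positivity of the long-run variance is also assumed in recent refinements such as \citet{jirak2026}. Spectral zeros have been studied at the level of second moments \citep{adenstedt1974}, and for linear fields, where a weighted sum is a sum of independent terms \citep{lahiri2016}.

Second, the method of cumulants gives normality for clustering fields and point processes when the variance grows like some positive power of the volume \citep{malyshev1975,martin1980,soshnikov2002,nazarov2012,byy2019}. Mere divergence of the variance suffices for determinantal counts \citep{costin1995} and for bounded functionals of uniformly elliptic Markov chains \citep{dolgopyat2023}.

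Third, normality with bounded or vanishing variance is known in special models, notably for the zeros of the Gaussian entire function \citep{sodin2004} and for the Ginibre process \citep{rider2007}. For the former model, the H\"older threshold above was found by \citet{nazarov2011}. Those proofs use the particular structure of the model. The cancellations that we derive are also related to the sum rules for Coulomb systems, which are obtained from equilibrium equations \citep{martin1988}. We are not aware of an earlier theorem that yields normality for arbitrary weights from stationarity and clustering alone, without a lower bound on the variance.

We give two applications. One is a test for a trend that needs neither an estimate of the long-run variance nor its positivity. The other is a central limit theorem for every smooth, compactly supported linear statistic of an exponentially clustering stationary point process. Our arguments give no rates of convergence.

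Section \ref{sec:prelim} fixes the framework, and Section \ref{sec:main} states the limit theorems. The applications are in Section \ref{sec:app}. Section \ref{sec:examples} contains examples that delimit the results, and all proofs are collected in Section \ref{sec:proofs}.

%% ====================
\section{Mathematical Preliminaries} \label{sec:prelim}
%% ====================

We write $\|\cdot\|_q$ for the $L^q$-norm of a random variable, ``$\convw$'' for convergence in distribution, and ``$\rightharpoonup$'' for weak convergence in the Hilbert space $L^2$. The variable $0$ counts as Gaussian. The symbol $O(n^{-\infty})$ means $O(n^{-N})$ for every $N$.

\medskip\noindent\textbf{Random Distributions.} Let $Q=(0,1)^d$, let $D'(Q)$ be the dual of $C_c^\infty(Q)$, and put $\langle\phi,\psi\rangle=\int_Q\phi\psi$. Random distributions $G_n$ converge in law to $G$ iff $\langle\phi,G_n\rangle\convw\langle\phi,G\rangle$ for every $\phi\in C_c^\infty(Q)$. Every continuous, symmetric, positive semi-definite bilinear form on $C_c^\infty(Q)$ is the covariance of a centered Gaussian random distribution. See \citet{fernique1967} for both facts.

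\medskip\noindent\textbf{Cumulants.} Let $\kappa(U_1,\dots,U_m)$ be the joint cumulant, and $\kappa_m(U)=\kappa(U,\dots,U)$. Given $U_2,\dots,U_m$ with all moments, $m\ge2$, there is a polynomial $Y$ in these variables such that
\begin{equation}\label{eq:wick}
\kappa(U,U_2,\dots,U_m)=\cov(U,Y)\quad\text{for all }U.
\end{equation}
Indeed, the expression of the cumulant through moments has the form $\ex[UY]$, and it vanishes for constant $U$.

We use Theorem 1 of \citet{janson1988}, a consequence of Marcinkiewicz's theorem. If $U_n$ has mean $0$, variance $1$ and all moments, and $\kappa_m(U_n)\to0$ for all sufficiently large $m$, then $U_n\convw\Nc(0,1)$ and all moments converge.

\medskip\noindent\textbf{Exponential Clustering.} Consider centered real random variables $H(t,x)$, where $x\in\Z^d$ and $t$ runs through some index set. The family is \textit{stationary} if its joint law is invariant under translations of $x$. It is \textit{exponentially clustering} if $\sup_{t,x}\|H(t,x)\|_q<\infty$ for all $q<\infty$, and for every $m\ge2$ there are $C_m,\gamma_m>0$ with
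\begin{equation}\label{eq:cluster}
\big|\kappa\big(H(t_1,x_1),\dots,H(t_m,x_m)\big)\big|\le C_m\exp\big(-\gamma_m\max_{i,j}|x_i-x_j|\big).
\end{equation}
Nothing is assumed about the dependence of $C_m$ and $\gamma_m$ on $m$. An $\R^p$-valued field $X_x=(X_x^1,\dots,X_x^p)$ is the case of a finite index set.

A set of $m$ points with diameter $D$ splits into two groups at distance at least $D/m$, and a cumulant of two independent groups vanishes. Given the moment bounds, \eqref{eq:cluster} therefore holds under exponential strong mixing. It also holds for $H(t,x)=H(t,\Fc_x)$, where $d=1$ and $\Fc_x=(\eta_y)_{y\le x}$ with i.i.d. $\eta_y$, if the physical dependence measure of \citet{wu2005},
\[
\delta_2(u)=\sup_t\|H(t,\Fc_u)-H(t,\Fc_u^*)\|_2,
\]
decays geometrically. Here $\Fc_u^*$ is $\Fc_u$ with $\eta_0$ replaced by an independent copy.

For a stationary family, $\tau_xU$ denotes the translate by $x$ of a function $U$ of the family. A \textit{local observable} is a real polynomial $Y$ in finitely many members of the family. By \eqref{eq:cluster} and the expression of moments through cumulants, $\cov(Y,\tau_xY')$ decays exponentially for any two local observables. Hence $\var(\sum_xb(x)\tau_xY)\le C_Y\sum_xb(x)^2$, and duality gives the Bessel inequality
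\begin{equation}\label{eq:bessel}
\sum_x\cov(S,\tau_xY)^2\le C_Y\var(S),\qquad S\in L^2.
\end{equation}

\medskip\noindent\textbf{Local Stationarity.} As in \citet{zhou2013}, but without break points, a locally stationary array is obtained from a stationary family indexed by $t\in[0,1]^d$ through
\[
\eps_{x,n}=H(x/n,x),\qquad x\in\{1,\dots,n\}^d.
\]
Put $c_u(t,t')=\cov(H(t,0),H(t',u))$. The \textit{local spectral density} is $f(t,\lambda)=\sum_uc_u(t,t)e^{\ii\lambda\cdot u}$, and the \textit{long-run variance} is $\sigma^2(t)=f(t,0)$.

For $0<s<\infty$, a function is of class $C^s$ if its derivatives of order $\lceil s\rceil-1$ exist and are H\"older continuous with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means Lipschitz continuity.

%% ====================
\section{Central Limit Theorems without Non-Degeneracy} \label{sec:main}
%% ====================

We begin with stationary fields and arbitrary weights.

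\begin{assumption}\label{as:stat}
The field $(X_x)_{x\in\Z^d}$ is $\R^p$-valued, centered, stationary and exponentially clustering.
\end{assumption}

For finitely supported $w:\Z^d\to\R^p$, put $S(w)=\sum_xw(x)^TX_x$. Let $\Hc$ be the closure of these sums in $L^2$. We call $A\in\Hc$ a \textit{local limit} of a bounded sequence $(U_n)$ in $\Hc$ if $\tau_{x_n}U_n\rightharpoonup A$ along a subsequence, for some $x_n\in\Z^d$. A local limit is a part of the sum that stays attached to one location. In the example of the introduction, $\eta_0$ and $-\eta_0$ are local limits of the partial sums.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:stat} hold, and let $U_n\in\Hc$ have variance $1$. Then $U_n\convw\Nc(0,1)$ if and only if every local limit of $(U_n)$ is Gaussian. In that case all moments converge. In particular, the condition
\begin{equation}\label{eq:negligible}
\max_{x\in\Z^d}\max_{1\le a\le p}|\cov(U_n,X_x^a)|\to0
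\end{equation}
is sufficient for $U_n\convw\Nc(0,1)$. It is also necessary if $0$ is the only Gaussian element of $\Hc$.
\end{theorem}

Since the weights are arbitrary, the theorem covers all non-stationary arrays of the form $\eps_{x,n}=b_n(x)^TX_x$ with deterministic $b_n$. These include modulated series, time-varying moving averages of fixed order, and series that switch between finitely many jointly stationary regimes. No regularity of $b_n$ is needed.

Theorem \ref{thm:main} rests on the following inequalities, whose constants do not depend on the weights.

\begin{theorem}\label{thm:cumulant}
Under Assumption \ref{as:stat}, there are local observables $Y_1,\dots,Y_J$ and constants $C_m$ with the following properties.
\begin{enumerate}
\item For all $m\ge d+2$ and $S\in\Hc$,
\[
|\kappa_m(S)|\le C_m\sum_{j=1}^J\sum_{x\in\Z^d}|\cov(S,\tau_xY_j)|^m.
\]
\item For all $m\ge2$ and $S\in\Hc$, $\|S\|_m\le C_m\|S\|_2$.
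\item For all $m\ge3$ and finitely supported $w$, $|\kappa_m(S(w))|\le C_m\|w\|_\infty^{m-2}\var(S(w))$.
\end{enumerate}
\end{theorem}

Summability of the cumulants alone gives the bound $|\kappa_m(S(w))|\le C_m\sum_x|w(x)|^m$, which does not see any cancellation. In part 1 the weights are replaced by covariances, and by \eqref{eq:bessel} these are controlled by the actual variance of $S$.

Condition \eqref{eq:negligible} involves second moments only. It holds whenever some difference of the weights is small compared with the standard deviation. Write $\Delta_ew(x)=w(x+e)-w(x)$.

\begin{corollary}\label{cor:diff}
Let Assumption \ref{as:stat} hold, let $w_n$ be finitely supported, and let $\sigma_n^2=\var(S(w_n))>0$. If $\|\Delta_e^rw_n\|_\infty=o(\sigma_n)$ for some integer $r\ge0$ and some $e\in\Z^d\setminus\{0\}$, then $S(w_n)/\sigma_n\convw\Nc(0,1)$.
\end{corollary}

With $r=0$, sums over arbitrary finite sets are asymptotically normal as soon as their variance diverges, however slowly. With $w_n(x)=\phi(x/n)$, for a compactly supported $\phi$ of class $C^s$, it suffices that $n^s\sigma_n\to\infty$.

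We turn to general locally stationary arrays, for which the variables $H(t,0)$ may span a space of infinite dimension.

\begin{assumption}\label{as:ls}
The family $\{H(t,x):t\in[0,1]^d,\,x\in\Z^d\}$ is centered, stationary and exponentially clustering. For some $s\in(0,\infty]$ and every $q<\infty$, the map $t\mapsto H(t,0)\in L^q$ is of class $C^s$.
\end{assumption}

\begin{theorem}\label{thm:ls}
Let Assumption \ref{as:ls} hold, and let $\phi$ be of class $C^s$ with compact support in $Q$. Put $S_n(\phi)=\sum_x\phi(x/n)\eps_{x,n}$ and $\sigma_n^2=\var(S_n(\phi))$. Then $S_n(\phi)/\sigma_n\convw\Nc(0,1)$, with convergence of all moments, in each of the following cases.
\begin{enumerate}
\item $s<\infty$, and $\sigma_n\ge n^{-s+\delta}$ for some $\delta>0$ and all large $n$.
\item $s=\infty$, and $\phi(t)H(t,0)\ne0$ in $L^2$ for some $t$.
\end{enumerate}
In the second case, $\sigma_n^2\sim c\,n^{d-2k(\phi)}$ for some $c>0$ and some integer $k(\phi)\ge0$.
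\end{theorem}

If the condition in case 2 fails, then $S_n(\phi)=0$ for all $n$. For smooth arrays and smooth weights, this is therefore the only exception to asymptotic normality.

Now let $K:\R^d\to\R$ be bounded and compactly supported with $\int K=1$, and define
\[
G_n(t)=\frac1{n^{d/2}h_n^d}\sum_x\eps_{x,n}K\Big(\frac{x/n-t}{h_n}\Big).
\]
The function $f(t,\cdot)$ is analytic and non-negative. If $H(t,0)\ne0$, it vanishes at $\lambda=0$ to a finite even order, possibly zero. Let $2k$ be the smallest of these orders over $t\in Q$. Thus $k=0$ unless the long-run variance vanishes everywhere.

\begin{theorem}\label{thm:fclt}
Let Assumption \ref{as:ls} hold with $s=\infty$, let $H$ not vanish identically, and let $h_n\to0$.
\begin{enumerate}
\item Suppose that $d=1$, $K\in C_c^\infty(\R)$, $nh_n\to\infty$ and $h_n\le n^{-\delta}$ for some $\delta>0$. Then $G_n(t)/\sqrt{\var(G_n(t))}\convw\Nc(0,1)$ for each $t\in(0,1)$ with $H(t,0)\ne0$.
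\item For every $d$, $n^kG_n\convw G$ in $D'(Q)$. Here $G$ is a non-zero centered Gaussian random distribution with $\cov(\langle\phi,G\rangle,\langle\psi,G\rangle)=\langle\phi,L\psi\rangle$, and $L$ is the differential operator
\[
(L\psi)(t)=\frac1{(2k)!}\sum_{u\in\Z^d}(u\cdot\nabla_{t'})^{2k}\big[c_u(t,t')\psi(t')\big]\Big|_{t'=t}.
\]
\end{enumerate}
\end{theorem}

For $k=0$, $L$ is multiplication by $\sigma^2$, and $G$ is the limit found by \citet{heinrichs2026}. Compared with that work, Theorem \ref{thm:fclt} asks for more moments and more smoothness in time. It needs neither a positive long-run variance nor a representation by innovations. If such a representation is available, a martingale decomposition in the manner of \citet{gordin1969} removes the higher moments from part 2.

\begin{proposition}\label{prop:two}
Let $d=1$, and let $H(t,x)=H(t,\Fc_x)$ be centered and not identically zero. Suppose that $t\mapsto H(t,0)\in L^2$ is of class $C^\infty$ on $[0,1]$ and that $\delta_2$ decays geometrically. Put
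\[
P_xU=\ex[U|\Fc_x]-\ex[U|\Fc_{x-1}],\qquad D_j(t)=\frac1{j!}\sum_{u\ge0}u^jP_0H(t,u).
\]
If $h_n\to0$, then $n^kG_n\convw G$ in $D'(0,1)$, where $G$ is non-zero, centered and Gaussian with $\var(\langle\phi,G\rangle)=\int_0^1\|(\phi D_k)^{(k)}(t)\|_2^2\diff t$.
\end{proposition}

%% ====================
\section{Applications} \label{sec:app}
%% ====================

\subsection{Testing for a Linear Trend}

Let $d=1$, and suppose that we observe
\[
Z_{i,n}=\alpha_0+\alpha_1\tfrac in+\eps_{i,n},\qquad i=1,\dots,n.
\]
We wish to test $H_0:\alpha_1=0$. When $\sigma^2\equiv0$, a standard error based on the long-run variance is of no use. Since $L$ is a local operator, projections onto test functions with disjoint supports remain asymptotically independent. This allows the group $t$-test of \citet{ibragimov2010}, with smooth weights in place of group means.

Fix $\ell\ge2$ and $\phi_1,\dots,\phi_\ell\in C_c^\infty(0,1)$ with disjoint supports, $\int\phi_j=0$ and $\int t\phi_j(t)\diff t=1$. Put $T_j=n^{-1}\sum_i\phi_j(i/n)Z_{i,n}$, and let $\bar T$ and $s_T^2$ be the sample mean and sample variance of $T_1,\dots,T_\ell$. Reject $H_0$ if
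\begin{equation}\label{eq:test}
\sqrt\ell\,|\bar T|>t_{\ell-1,1-\alpha/2}\,s_T,
\end{equation}
where $t_{\ell-1,1-\alpha/2}$ is the quantile of Student's distribution.

\begin{proposition}\label{prop:test}
Let Assumption \ref{as:ls} hold with $d=1$ and $s=\infty$, let $H(t,0)\ne0$ for all $t$, and let $\alpha\le0.08$. Under $H_0$, the probability of \eqref{eq:test} is at most $\alpha+o(1)$. If $\alpha_1=\alpha_{1,n}$ satisfies $n^{k+1/2}|\alpha_{1,n}|\to\infty$, this probability tends to $1$.
\end{proposition}

The test does not use $k$. If the long-run variance vanishes identically, it detects slopes far below $n^{-1/2}$.

\subsection{Linear Statistics of Point Processes}

Let $\Xi$ be a stationary random signed measure on $\R^d$ whose total variation on the unit cube has all moments. Call $\Xi$ exponentially clustering if, for each $m\ge2$, the total variation of its $m$-th cumulant measure on $\prod_i(x_i+[0,1)^d)$ is bounded by the right-hand side of \eqref{eq:cluster}.

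\begin{proposition}\label{prop:pp}
Let $\Xi$ be exponentially clustering and not deterministic, and let $\phi\in C_c^\infty(\R^d)$ be non-zero. Then $\int\phi(y/R)\,\Xi(\mathrm dy)$, centered and divided by its standard deviation, converges in distribution to $\Nc(0,1)$ as $R\to\infty$.
\end{proposition}

The variance is of order $R^{d-2k}$ for an integer $k\ge0$, and the general theorems cited in the introduction require $2k<d$. The proposition applies to the Ginibre process, where the variance is of order $1$. By the clustering estimates of \citet{nazarov2012}, it also applies to the zeros of the Gaussian entire function, where the variance is of order $R^{-2}$. For test functions in $C_c^\infty$, the planar normality results of \citet{rider2007} and \citet{sodin2004} are thus consequences of stationarity and clustering alone.

%% ====================
\section{Examples and Counterexamples} \label{sec:examples}
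%% ====================

In this section, $d=1$ and $\Delta=\Delta_1$.

\subsection{Stretched Exponential Decay Is Not Sufficient}

Fix $\gamma\in(0,1)$. Choose non-zero, real, even sequences $a_1,a_2,\dots$ on $\Z$ whose Fourier transforms have disjoint supports and which satisfy $|a_j(x)|\le2^{-j}e^{-2|x|^\gamma}$. Small multiples of the Fourier coefficients of even bump functions in a Gevrey class of order less than $1/\gamma$ have these properties. Let $\eta_{j,x}$ be independent, equal to $\pm1$ with probability $p_j/2$ each and to $0$ otherwise. The series
\[
X_x=\sum_j\sum_ya_j(x-y)\eta_{j,y}
\]
is bounded and stationary, and
\[
|\kappa(X_{x_1},\dots,X_{x_m})|\le C_m\sum_j\sum_y\prod_{r=1}^m|a_j(x_r-y)|\le C_m'\exp\big(-\max_{r,r'}|x_r-x_{r'}|^\gamma\big).
\]
Since the Fourier supports are disjoint, $\sum_xa_j(x)X_x=\sum_y(a_j*a_j)(y)\eta_{j,y}$. Let $U_j$ be this sum divided by its standard deviation. Then
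\[
\max_x|\cov(U_j,X_x)|\le\sqrt{p_j}\,\|a_j\|_{\ell^2},\qquad\ex|U_j|\le\sqrt{p_j}\,\frac{\|a_j*a_j\|_{\ell^1}}{\|a_j*a_j\|_{\ell^2}}.
\]
If $p_j\to0$ fast enough, \eqref{eq:negligible} holds while $U_j\to0$ in probability.

\subsection{The H\"older Threshold Cannot Be Lowered}

Let the $\eta_x$ be independent random signs, let $r>s+1/2$ be an integer, and put
\[
H(t,x)=\big(1+(t-\tfrac12)_+^s\big)\Delta^r\eta_x.
\]
Take $\phi\in C_c^\infty(0,1)$ equal to $1$ near $1/2$, and let $n$ be even. Summation by parts writes $n^sS_n(\phi)$ as a combination of the $\eta_x$. Up to a sign and a translation, the coefficients equal $\Delta^r(x_+^s)$ for $|x|\le cn$, and the remaining $O(n)$ coefficients are $O(n^{s-r})$. Hence $n^s\sigma_n$ has a positive limit, and
\[
n^sS_n(\phi)\convw\sum_x\Delta^r(x_+^s)\,\eta_x.
\]
The limit has a negative fourth cumulant. So Theorem \ref{thm:ls}(1) fails with $\sigma_n$ of order $n^{-s}$, and $o(\sigma_n)$ cannot be replaced by $O(\sigma_n)$ in Corollary \ref{cor:diff}. The same calculation applies with $s=0$, reading $x_+^0$ as the indicator of $x>0$. It shows that a break point can produce a non-Gaussian limit when the long-run variance vanishes.

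\subsection{The Local Spectrum Does Not Determine the Limit}

Let $\eta_x,\eta_x'$ be independent standard normal variables, and put
\[
H(t,x)=\cos(\omega t)\Delta\eta_x+\sin(\omega t)\Delta\eta'_x.
\]
The law of the stationary series $H(t,\cdot)$ depends on neither $t$ nor $\omega$. We have $k=1$, and $c_u(t,t')=-\cos(\omega(t-t'))$ for $u=\pm1$. Theorem \ref{thm:fclt} gives $L\psi=-\psi''+\omega^2\psi$. In contrast to the case $k=0$, the limit depends on how the stationary approximations at different times are coupled.

%% ====================
\section{Proofs} \label{sec:proofs}
%% ====================

\subsection{An Algebraic Lemma}

We use the following results.
\begin{enumerate}
\item[(A1)] The ring $\mathcal A$ of complex-valued real-analytic functions on the torus $\T^d$ is Noetherian. This is a case of the theorem of \citet{frisch1967} on germs of holomorphic functions on semi-analytic Stein compacts.
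\item[(A2)] For the polynomial ring $A$ in $d$ variables over $\CC$, the functors $\operatorname{Tor}^A_j$ vanish for $j>d$. This is Hilbert's syzygy theorem \citep[Chapter 19]{eisenbud1995}.
\item[(A3)] If $B$ is a polynomial ring over $\CC$, the corresponding ring $\hat B$ of formal power series is flat over $B$. Hence $\bigcap_r\hat BM_r=\hat B\bigcap_rM_r$ for finitely many submodules $M_r$ of $B^N$ \citep[Theorems 7.4 and 8.8]{matsumura1986}.
\item[(A4)] The ring $\mathcal O$ of convergent power series is Noetherian and local, with maximal ideal $\mathfrak m$. By Krull's theorem, $\bigcap_\nu(M+\mathfrak m^\nu\mathcal O^N)=M$ for each submodule $M$ of $\mathcal O^N$ \citep[Theorem 8.10]{matsumura1986}.
\end{enumerate}

Let $P=\CC[z]^p$, where $z$ stands for $d$ variables, and let $V=(\CC^p)^{\otimes m}$. Unmarked tensor products are over $\CC$. We identify $P^{\otimes m}$ with the $V$-valued polynomials in $z_1,\dots,z_m\in\CC^d$, and write $\pi$ for the restriction to the subspace $z_1+\dots+z_m=0$.

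\begin{lemma}\label{lem:alg}
Let $m\ge2$, and let $I_1,\dots,I_m$ be $\CC[z]$-submodules of $P$. Put
\[
M_r=\pi\big(P^{\otimes(r-1)}\otimes I_r\otimes P^{\otimes(m-r)}\big),\qquad M=\pi(I_1\otimes\dots\otimes I_m).
\]
If $m\ge d+2$, or if $I_m=P$, then $M_1\cap\dots\cap M_m=M$.
\end{lemma}

\begin{proof}
Let $E^0\to E^1\to\dots\to E^m$ be the tensor product of the $m$ two-term complexes $P\to P/I_r$. Thus $E^j$ is the direct sum of the products with $j$ factors of the form $P/I_r$ and $m-j$ factors $P$. By the K\"unneth formula over a field, the sequence
\begin{equation}\label{eq:exact}
0\to I_1\otimes\dots\otimes I_m\to E^0\to E^1\to\dots\to E^m\to0
\end{equation}
is exact. Regard it as a sequence of modules over $A=\CC[\zeta]$, where the $d$ variables $\zeta$ act as $z_1+\dots+z_m$.

For $j<m$, the module $E^j$ is free over $A$. Indeed, each of its summands has a factor $P$, say in position $r$. Such a summand equals $\CC[z_1,\dots,z_m]\otimes_{R}W$, where $R=\CC[z_q:q\ne r]$ and $W$ is an $R$-module. Since $\CC[z_1,\dots,z_m]=R[\zeta]$, it is isomorphic to $A\otimes W$.

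Splicing \eqref{eq:exact} with a free resolution of $I_1\otimes\dots\otimes I_m$ therefore gives a free resolution of $E^m$, in which $E^0$ has homological degree $m-1$. Reduce this resolution modulo $\zeta$. We have $E^0/\zeta E^0=\pi(P^{\otimes m})$ and $E^1/\zeta E^1=\bigoplus_r\pi(P^{\otimes m})/M_r$. The cycles in degree $m-1$ are $\bigcap_rM_r$, and the boundaries are $M$. Thus
\[
(M_1\cap\dots\cap M_m)/M\cong\operatorname{Tor}_{m-1}^A(E^m,\CC).
\]
This vanishes by (A2) if $m-1>d$. If $I_m=P$, it vanishes because $E^m=0$.
\end{proof}

The bound on $m$ is sharp for the lemma. For $p=1$ and $m=d+1$, let each $I_r$ consist of the polynomials that vanish at $0$. Then $\det(z_1,\dots,z_d)$ lies in every $M_r$, but not in $M$, because its degree is less than $m$. We do not know whether the bound is needed in Theorem \ref{thm:cumulant}(1).

\subsection{Proof of Theorem \ref{thm:cumulant}}

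\textit{Step 1: the observables.} For a local observable $Y$, define the cross-spectrum
\[
g_Y(\lambda)=\sum_x\cov(X_x,Y)e^{-\ii\lambda\cdot x}.
\]
The coefficients decay exponentially, so $g_Y\in\mathcal A^p$. By (A1), there are $Y_1,\dots,Y_J$ such that every $g_Y$ is an $\mathcal A$-linear combination of the functions $g_j=g_{Y_j}$.

\medskip\noindent\textit{Step 2: factorization of the spectra.} Let $\Lambda=\{\lambda\in(\T^d)^m:\lambda_1+\dots+\lambda_m=0\}$. The spectrum of order $m$ is the analytic function $f_m:\Lambda\to V$ with components
\begin{equation}\label{eq:poly}
f_m^{a_1\dots a_m}(\lambda)=\sum_{x_1,\dots,x_m:\ x_l=0}\kappa(X_{x_1}^{a_1},\dots,X_{x_m}^{a_m})\,e^{-\ii\sum_r\lambda_r\cdot x_r}.
\end{equation}
By stationarity, it does not depend on the choice of $l$. We claim that for $m\ge d+2$,
\begin{equation}\label{eq:factor}
f_m(\lambda)=\sum_{\bj\in\{1,\dots,J\}^m}v_\bj(\lambda)\,g_{j_1}(\lambda_1)\otimes\dots\otimes g_{j_m}(\lambda_m)\qquad\text{with }v_\bj\in C^\infty(\Lambda).
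\end{equation}
By a partition of unity, it suffices to find the $v_\bj$ near an arbitrary $\lambda^0\in\Lambda$. Use the coordinates $z_r=\lambda_r-\lambda_r^0$. Let $B\subset\mathcal O\subset\hat B$ be the polynomials, the convergent power series and the formal power series on the subspace $z_1+\dots+z_m=0$.

Fix $\nu\ge1$. Let $I_r\subset P$ be generated by the Taylor polynomials of degree less than $\nu$ of $g_1,\dots,g_J$ at $\lambda_r^0$, together with all homogeneous elements of $P$ of degree $\nu$. By Step 1, $I_r$ contains the corresponding Taylor polynomial of every $g_Y$. Define $M_r$ and $M$ as in Lemma \ref{lem:alg}.

We first show that the Taylor series of $f_m$ belongs to $\hat BM_r$ for each $r$. Choose $l\ne r$ in \eqref{eq:poly}, and use $(z_q)_{q\ne l}$ as free coordinates. For fixed $(x_q,a_q)_{q\ne r}$, the sum over $x_r$ in \eqref{eq:poly} is a cross-spectrum $g_Y(\lambda_r)$, by \eqref{eq:wick}, times an exponential in the other frequencies. Expand $f_m$ in monomials of $(z_q)_{q\ne r,l}$ and in unit vectors of the positions $q\ne r$. Each coefficient is a series of multiples of cross-spectra in $\lambda_r$, which converges absolutely with all derivatives by \eqref{eq:cluster}. Its Taylor polynomial of degree less than $\nu$ lies in $I_r$, since finite-dimensional subspaces are closed. Hence each coefficient lies in $\CC[[z_r]]I_r$. As $I_r$ has finitely many generators, $f_m\in\hat BM_r$.

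By (A3) and Lemma \ref{lem:alg}, it follows that $f_m\in\hat BM$. Up to terms of degree at least $\nu$, each product of generators of $I_1,\dots,I_m$ is either zero or one of the products $g_{j_1}\otimes\dots\otimes g_{j_m}$. Let $\mathcal M$ be the $\mathcal O$-module generated by these products. Truncating the formal coefficients at degree $\nu$ shows that the germ of $f_m$ belongs to $\mathcal M+\mathfrak m^\nu(\mathcal O\otimes V)$. Since $\nu$ was arbitrary, (A4) gives $f_m\in\mathcal M$. This proves \eqref{eq:factor}.

The same argument applies with the unit vectors of $\CC^p$ in place of $g_1,\dots,g_J$ in position $m$. Then $I_m=P$, so this variant of \eqref{eq:factor} holds for every $m\ge2$.

\medskip\noindent\textit{Step 3: back to the lattice.} Let $S_r=S(w_r)$ and $\hat w_r(\lambda)=\sum_xw_r(x)e^{\ii\lambda\cdot x}$. With the Haar probability measure on $\Lambda$, Fourier inversion gives
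\[
\kappa(S_1,\dots,S_m)=\int_\Lambda\big(\hat w_1(\lambda_1)\otimes\dots\otimes\hat w_m(\lambda_m)\big)^Tf_m(\lambda)\diff\lambda.
\]
Moreover, $\hat w_r(\lambda)^Tg_j(\lambda)=\sum_x\cov(S_r,\tau_xY_j)e^{\ii\lambda\cdot x}$. Being smooth, $v_\bj$ has an expansion $v_\bj(\lambda)=\sum_y\beta_\bj(y)e^{-\ii\sum_r\lambda_r\cdot y_r}$ with summable coefficients, where $y=(y_1,\dots,y_{m-1},0)$. Inserting \eqref{eq:factor} yields, for $m\ge d+2$,
\begin{equation}\label{eq:full}
\kappa(S_1,\dots,S_m)=\sum_\bj\sum_y\beta_\bj(y)\sum_x\prod_{r=1}^m\cov(S_r,\tau_{x+y_r}Y_{j_r}).
\end{equation}
The variant yields, for every $m\ge2$ and with summable $\beta_{\bj,a}$,
\begin{equation}\label{eq:free}
\kappa(S_1,\dots,S_{m-1},X_x^a)=\sum_\bj\sum_y\beta_{\bj,a}(y)\prod_{r=1}^{m-1}\cov(S_r,\tau_{x+y_r}Y_{j_r}).
\end{equation}

\medskip\noindent\textit{Step 4: the inequalities.} Let $S=S(w)$. Part 1 follows from \eqref{eq:full} and H\"older's inequality. Together with \eqref{eq:bessel}, it gives $|\kappa_m(S)|\le C\|S\|_2^m$ for $m\ge d+2$. For $m\le d+1$, the expression of cumulants through moments gives $|\kappa_m(S)|\le C\|S\|_{d+1}^m$. Hence, for every even $q>d+1$,
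\[
\|S\|_q\le C\|S\|_{d+1}\le C\|S\|_2^\vartheta\|S\|_q^{1-\vartheta}
\]
with some $\vartheta\in(0,1]$. This proves part 2. By part 2 and \eqref{eq:bessel}, both inequalities and the identity \eqref{eq:free} extend to $\Hc$ by continuity.

For part 3, take $S_1=\dots=S_{m-1}=S$ in \eqref{eq:free}, multiply by $w^a(x)$, and sum over $x$ and $a$. This gives
\[
|\kappa_m(S)|\le C\|w\|_\infty\sum_j\sum_x|\cov(S,\tau_xY_j)|^{m-1}.
\]
Each covariance is at most $C\|w\|_\infty$ in absolute value, and $m-1\ge2$. An application of \eqref{eq:bessel} completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:diff}}

Let $A\in\Hc$, and let $R_n\rightharpoonup0$ in $\Hc$. We first show that
\begin{equation}\label{eq:add}
\kappa_m(A+R_n)=\kappa_m(A)+\kappa_m(R_n)+o(1),\qquad m\ge2.
\end{equation}
Every mixed term has the form $\kappa(R_n,S_{2,n},\dots,S_{m-1,n},A)$ with bounded sequences $S_{r,n}$ in $\Hc$. If the last argument is replaced by some $X_x^a$, the term tends to zero by \eqref{eq:free} and dominated convergence. By Theorem \ref{thm:cumulant}(2), the cumulant is a bounded multilinear form on $\Hc$. Approximating $A$ by finite sums proves \eqref{eq:add}.

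\medskip\noindent\textit{Sufficiency.} Suppose that all local limits of $(U_n)$ are Gaussian. By Janson's theorem, it suffices to show that $\kappa_m(U_n)\to0$ for each $m\ge d+2$. If this fails, we may assume that $\liminf_n|\kappa_m(U_n)|\ge\delta>0$. Theorem \ref{thm:cumulant}(1) and \eqref{eq:bessel} give
\[
|\kappa_m(U_n)|\le C\|U_n\|_2^2\max_{j,x}|\cov(U_n,\tau_xY_j)|^{m-2}.
\]
After translating each $U_n$ and passing to a subsequence, we therefore have $U_n\rightharpoonup A$ with $\|A\|_2\ge c$. Here $c>0$ depends only on $\delta$, $m$ and the field, as long as $\limsup_n\|U_n\|_2\le1$. Put $R_n=U_n-A$. Since $A$ is Gaussian, \eqref{eq:add} gives
\[
\liminf_n|\kappa_m(R_n)|\ge\delta,\qquad\limsup_n\|R_n\|_2^2\le\limsup_n\|U_n\|_2^2-c^2.
\]
A local limit of $(R_n)$ along bounded translations is zero. Along translations tending to infinity, it is a local limit of $(U_n)$, because $\tau_xA\rightharpoonup0$ as $|x|\to\infty$. So all local limits of $(R_n)$ are Gaussian, and the argument can be repeated with $R_n$ in place of $U_n$. Each repetition lowers the squared norm by $c^2$, which leads to a contradiction.

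\medskip\noindent\textit{Necessity.} Let $U_n\convw\Nc(0,1)$. By Theorem \ref{thm:cumulant}(2), all moments converge. Suppose that $\tau_{x_n}U_n=A+R_n$ with $R_n\rightharpoonup0$ along a subsequence. Along a further subsequence, $R_n$ converges in distribution and with all moments to some $R$, which we take independent of $A$. By \eqref{eq:add}, $A+R$ has the moments of $\Nc(0,1)$, and hence this distribution. By Cram\'er's decomposition theorem, $A$ is Gaussian.

Finally, \eqref{eq:negligible} holds if and only if all local limits are zero, because the $X_x^a$ span a dense subspace of $\Hc$. This gives the last two assertions of Theorem \ref{thm:main}. \qed

\medskip\noindent\textit{Proof of Corollary \ref{cor:diff}.} Let $A$ be a local limit of $S(w_n)/\sigma_n$, and let $b(x)=\cov(A,X_x^a)$. Along a subsequence,
\[
b(x)=\lim_n\sigma_n^{-1}\sum_uw_n(x-x_n+u)^T\cov(X_u,X_0^a).
\]
The covariances are summable, so $\Delta_e^rb=0$. Thus $b$ is a polynomial on each line $x+\Z e$. It is square summable by \eqref{eq:bessel}, and therefore zero. Hence $A=0$, and Theorem \ref{thm:main} applies. \qed

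\subsection{Proof of Theorem \ref{thm:ls}} \label{sec:proof_ls}

Put $F(t,x)=\phi(t)H(t,x)$, extended by zero to $t\in\R^d$. The family of all derivatives $\partial_t^aF(t,x)$, up to any fixed order less than $s$, is again stationary and exponentially clustering. To see this, replace each derivative by a difference quotient with step $\rho\le1$. A cumulant at sites of diameter $D$ is then bounded by $C\rho^{\vartheta}+C\rho^{-N}e^{-\gamma_mD}$ for some $\vartheta,N>0$, and we take $\rho=e^{-\gamma_mD/(2N)}$. In this proof, local observables refer to the enlarged family.

\medskip\noindent\textit{Case 1.} For integers $0\le j<s$ and local observables $Y$, define
\[
F_j(t,u)=\frac{(u\cdot\nabla_t)^jF(t,u)}{j!},\qquad\Psi_{j,Y}(t)=\sum_u\cov(F_j(t,u),Y).
\]
The functions $\Psi_{j,Y}$ are continuous. Let $\nu$ be the smallest $j<s$ such that $\Psi_{j,Y}\not\equiv0$ for some $Y$, and let $\nu=s$ if there is none. We claim that
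\begin{equation}\label{eq:lscum}
|\kappa_m(S_n(\phi))|\le C\,n^{d-\nu(m-1)}(\log n)^{C},
\end{equation}
where $C$ depends on $m$.

By stationarity and clustering,
\[
\kappa_m(S_n(\phi))=\sum_{t\in Q\cap n^{-1}\Z^d}\kappa\big(F(t,0),W_t,\dots,W_t\big)+O(n^{-\infty}),\qquad W_t=\sum_{|u|\le\log^2n}F(t+u/n,u).
\]
By Taylor's formula, $W_t=W_t'+W_t''$, where
\[
W_t'=\sum_{j<\nu}n^{-j}\sum_{|u|\le\log^2n}F_j(t,u),\qquad\|W_t''\|_m\le Cn^{-\nu}(\log n)^C.
\]
Expand the cumulant by multilinearity, and consider a term with at least one argument $W_t'$. Its other arguments are linear combinations of at most $(\log n)^C$ members of the enlarged family with coefficients at most $(\log n)^C$, and one of them is $F(t,0)$. By clustering, extending the sum over $u$ in this $W_t'$ to all of $\Z^d$ changes the term by $O(n^{-\infty})$, uniformly in $t$. By \eqref{eq:wick}, the extended term equals $\sum_{j<\nu}n^{-j}\Psi_{j,Y}(t)$ for some local observable $Y$, and this is zero. Only $\kappa(F(t,0),W_t'',\dots,W_t'')$ remains, and H\"older's inequality gives \eqref{eq:lscum}.

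If $\nu<s$, choose $Y$ with $\Psi_{\nu,Y}\not\equiv0$. The same truncation, with one more term of the Taylor expansion, gives
\[
\cov(S_n(\phi),\tau_xY)=\sum_u\cov\big(F(x/n+u/n,u),Y\big)=n^{-\nu}\big(\Psi_{\nu,Y}(x/n)+o(1)\big),
\]
uniformly in $x$. Then \eqref{eq:bessel} implies $\sigma_n\ge cn^{d/2-\nu}$. If $\nu=s$, we have $\sigma_n\ge n^{\delta-\nu}$ by assumption. In both situations, $\sigma_n\ge cn^{\delta'-\nu}$ for some $\delta'>0$. Therefore
\[
|\kappa_m(S_n(\phi)/\sigma_n)|\le Cn^{d+\nu-m\delta'}(\log n)^C,
\]
which tends to zero for all large $m$. Janson's theorem applies.

\medskip\noindent\textit{Case 2.} The function $C_u(t,t')=\cov(F(t,0),F(t',u))$ is smooth with support in $Q\times Q$, and each of its derivatives is exponentially small in $u$. Poisson summation gives
\begin{equation}\label{eq:var}
\sigma_n^2=\sum_u\sum_xC_u\Big(\frac xn,\frac{x+u}n\Big)=n^d\,\Gamma_\phi(1/n)+O(n^{-\infty}),\qquad\Gamma_\phi(\theta)=\sum_u\int C_u(t,t+\theta u)\diff t.
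\end{equation}
The function $\Gamma_\phi$ is smooth on $\R$. Let $\hat F(\xi,x)=\int F(t,x)e^{-\ii\xi\cdot t}\diff t$, and let
\[
f_\xi(\lambda)=\sum_u\ex\big[\overline{\hat F(\xi,0)}\hat F(\xi,u)\big]e^{\ii\lambda\cdot u}.
\]
This is a spectral density, so it is non-negative. It is also analytic and periodic in $\lambda$. For every $N$, its coefficients are bounded by $C_N(1+|\xi|)^{-N}e^{-c_N|u|}$. By Plancherel's theorem,
\begin{equation}\label{eq:gamma}
\Gamma_\phi(\theta)=(2\pi)^{-d}\int f_\xi(\theta\xi)\diff\xi\ge0,
\end{equation}
and this formula may be differentiated under the integral.

Suppose that all derivatives of $\Gamma_\phi$ vanish at $0$. By Fatou's lemma, for almost every $\xi$ we have $\liminf_{\theta\to0}|\theta|^{-N}f_\xi(\theta\xi)=0$ for all $N$. By analyticity, $f_\xi$ then vanishes on the line $\R\xi$. For almost every $\xi$, this line is dense in $\T^d$. Hence $f_\xi\equiv0$ and $\hat F(\xi,0)=0$ for almost every $\xi$. This gives $F\equiv0$, contrary to the assumption.

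So $\Gamma_\phi$ vanishes at $0$ to a finite order, which is even by \eqref{eq:gamma}. Call it $2k(\phi)$. Then \eqref{eq:var} gives $\sigma_n^2\sim cn^{d-2k(\phi)}$, and Case 1 applies with any finite $s>k(\phi)$. \qed

\subsection{Proofs of Theorem \ref{thm:fclt} and Proposition \ref{prop:two}}

\textit{Part 1.} Write $h=h_n$, $b=nh$ and $v_x=(x-nt)/b$. For large $n$, $G_n(t)$ is a multiple of $S=\sum_xK(v_x)H(t+hv_x,x)$. Put
\[
X_x^j=\frac{\partial_t^jH(t,x)}{j!},\qquad K_j(v)=v^jK(v),\qquad\beta_{a,j}=\frac1{a!}\sum_uu^a\cov(X_u^j,X_0^0).
\]
Since $f(t,\cdot)$ is analytic and non-zero, $\beta_{a_0,0}\ne0$ for some $a_0$. Fix an integer $N>(a_0+1)/\delta$. As in Section \ref{sec:proof_ls}, the field $(X_x^j)_{0\le j<N}$ satisfies Assumption \ref{as:stat}. Define
\[
S'=\sum_x\sum_{j<N}h^jK_j(v_x)X_x^j.
\]
Since $h\le n^{-\delta}\le b^{-\delta}$, Taylor's formula gives $\|S-S'\|_2\le Cbh^N=o(b^{-a_0})$.

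We need a lower bound for the variance of $S'$. Expanding $K_j(v_x+u/b)$ yields, uniformly in $x$,
\[
\cov(S',X_x^0)=\sum_{a\le a_0}\sum_{j<N}\beta_{a,j}h^jb^{-a}K_j^{(a)}(v_x)+O(b^{-a_0-1}).
\]
Let $\mu_n$ be the largest of the numbers $|\beta_{a,j}|h^jb^{-a}$ in this sum, so that $\mu_n\ge cb^{-a_0}$. Every subsequence has a further subsequence along which $\beta_{a,j}h^jb^{-a}/\mu_n\to\tilde\beta_{a,j}$. These limits are not all zero. Since $h\to0$, for each $a$ at most one of them is non-zero. Hence $\tilde K=\sum_{a,j}\tilde\beta_{a,j}K_j^{(a)}$ is a linear differential expression in $K$ whose leading coefficient is a monomial.

If $\tilde K$ vanished identically, $K$ would solve a regular homogeneous linear differential equation on $(0,\infty)$ and on $(-\infty,0)$. Having compact support, $K$ would be zero. So $\tilde K\not\equiv0$, and \eqref{eq:bessel} gives $\var(S')\ge cb\mu_n^2\ge cb^{-2a_0}$ along the subsequence. The differences of order $a_0+1$ of the weights of $S'$ are $O(b^{-a_0-1})$. Corollary \ref{cor:diff} shows that $S'$, and with it $S$, is asymptotically standard normal after standardization along the subsequence. This proves part 1.

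\medskip\noindent\textit{Part 2.} Let $\phi\in C_c^\infty(Q)$. By the definition of $k$, $f(t,\lambda)\le C|\lambda|^{2k}$ uniformly in $t$. The Cauchy--Schwarz inequality for cross-spectra gives
\[
f_\xi(\lambda)^{1/2}\le\int|\phi(t)|f(t,\lambda)^{1/2}\diff t\le C|\lambda|^k.
\]
By \eqref{eq:gamma}, the derivatives of $\Gamma_\phi$ of order less than $2k$ vanish at $0$. By \eqref{eq:var},
\begin{equation}\label{eq:varlim}
n^{2k-d}\var(S_n(\phi))\to\frac{\Gamma_\phi^{(2k)}(0)}{(2k)!}=\langle\phi,L\phi\rangle.
\end{equation}
The remainders in Poisson summation and in Taylor's formula involve finitely many derivatives of $\phi$. Hence the left-hand side of \eqref{eq:varlim} is at most $C\max_{|a|\le N}\|\partial^a\phi\|_\infty^2$, with $C$ and $N$ independent of $\phi$ and $n$.

We have $\langle\phi,G_n\rangle=n^{-d/2}S_n(\phi_n)$, where $\phi_n(t)=\int\phi(t-h_nv)K(v)\diff v$. Since $\phi_n\to\phi$ in $C_c^\infty(Q)$, the last bound shows that $n^{k-d/2}S_n(\phi_n-\phi)\to0$ in $L^2$. If $\langle\phi,L\phi\rangle>0$, Theorem \ref{thm:ls} gives $n^k\langle\phi,G_n\rangle\convw\Nc(0,\langle\phi,L\phi\rangle)$. If $\langle\phi,L\phi\rangle=0$, the same statement follows from \eqref{eq:varlim}.

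It remains to check the properties of $L$. The form $\sum_u\int\phi(t)\psi(t+\theta u)c_u(t,t+\theta u)\diff t$ is symmetric in $\phi$ and $\psi$, by the substitution $(t,u)\mapsto(t+\theta u,-u)$. So is its Taylor coefficient $\langle\phi,L\psi\rangle$. It is continuous, and positive semi-definite by \eqref{eq:varlim}. The symbol of the part of $L$ of order $2k$ is the Taylor term of degree $2k$ of $f(t,\cdot)$. This term is non-zero for some $t\in Q$, so $G\ne0$. \qed

\medskip\noindent\textit{Proof of Proposition \ref{prop:two}.} We have $\|P_0H(t,u)\|_2\le\delta_2(u)$. By the argument with difference quotients from Section \ref{sec:proof_ls}, each $t$-derivative of $P_0H(t,u)$ also decays geometrically in $L^2$. Orthogonality of the projections gives
\[
f(t,\lambda)=\Big\|\sum_{u\ge0}e^{\ii\lambda u}P_0H(t,u)\Big\|_2^2.
\]
Hence $D_j\equiv0$ for $j<k$, and $D_k\not\equiv0$. With $\phi_n$ as above, $S_n(\phi_n)=\sum_{x\le n}P_xS_n(\phi_n)$ and $P_xS_n(\phi_n)=\tau_x\psi_n(x/n)$, where
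\[
\psi_n(t)=\sum_{u\ge0}\phi_n(t+u/n)P_0H(t+u/n,u)=n^{-k}(\phi_nD_k)^{(k)}(t)+O(n^{-k-1}).
\]
The error is in $L^2$ and uniform in $t$. The terms with $x\le0$ are exponentially small in total, because the supports of the $\phi_n$ stay away from $0$. By orthogonality,
\[
n^k\langle\phi,G_n\rangle-\frac1{\sqrt n}\sum_{x=1}^n\tau_x\psi(x/n)\to0\quad\text{in }L^2,\qquad\psi=(\phi D_k)^{(k)}.
\]
The function $\psi$ is continuous with values in the range of $P_0$. For a step function with such values, the sum consists of finitely many stretches of stationary ergodic martingale differences. The martingale central limit theorem then gives the limit $\Nc(0,\int\|\psi\|_2^2)$. Uniform approximation and orthogonality extend this to continuous $\psi$. Finally, $\phi D_k$ has compact support, so its $k$-th derivative vanishes identically only if $\phi D_k$ does. Hence $G\ne0$. \qed

\subsection{Proofs of the Results from Section \ref{sec:app}}

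\subsubsection{Proof of Proposition \ref{prop:test}}

By Poisson summation,
\[
T_j=\alpha_1(1+O(n^{-\infty}))+n^{-1}S_n(\phi_j)+O(n^{-\infty}).
\]
By Theorem \ref{thm:ls}, each $S_n(\phi_j)$ has variance asymptotic to $c_jn^{1-2k(\phi_j)}$, and its standardized moments converge to the normal ones. Joint cumulants involving two different $j$ are exponentially small, since the supports are separated.

Under $H_0$, the vector $(T_1,\dots,T_\ell)$, divided by its largest standard deviation, therefore converges to a vector of independent centered normal variables, not all degenerate. For such a vector, the two-sided $t$-test at any nominal level $\alpha'\le0.083$ rejects with probability at most $\alpha'$ \citep{bakirov2006}. Apart from the origin, the closure of the rejection region at level $\alpha$ lies in the rejection region at any level $\alpha'>\alpha$. The Portmanteau theorem gives the first claim.

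Under the alternative, \eqref{eq:varlim} gives $n^{-1}S_n(\phi_j)=O_{\mathbb P}(n^{-k-1/2})$. Hence $T_j/\alpha_{1,n}\to1$ in probability for all $j$, and \eqref{eq:test} holds with probability tending to $1$. \qed

\subsubsection{Proof of Proposition \ref{prop:pp}}

We may assume that $\Xi$ is centered. Its reduced covariance measure has exponential tails. The Fourier transform $f$ of this measure is therefore bounded and analytic, and it is non-negative and not identically zero. Let $2k$ be its order of vanishing at $0$. The variance of the statistic is
\[
\sigma_R^2=(2\pi)^{-d}R^d\int|\hat\phi(\xi)|^2f(\xi/R)\diff\xi\sim cR^{d-2k}.
\]
Here $c>0$, because $\hat\phi\ne0$ almost everywhere.

Fix an integer $N>k+d$. The vector-valued field $X_x^a=\int_{x+[0,1)^d}(y-x)^a\,\Xi(\mathrm dy)$, indexed by the multi-indices $|a|<N$, satisfies Assumption \ref{as:stat}. Put $w_R^a(x)=R^{-|a|}\partial^a\phi(x/R)/a!$. By Taylor's formula on each unit cube, the statistic differs from $S(w_R)$ by $O(R^{d-N})=o(\sigma_R)$ in $L^2$. For any fixed $e\ne0$, we also have $\|\Delta_e^Nw_R\|_\infty=O(R^{-N})=o(\sigma_R)$. The claim follows from Corollary \ref{cor:diff}. \qed

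\begin{thebibliography}{99}

\bibitem[Adenstedt(1974)]{adenstedt1974} Adenstedt, R.K. (1974). On large-sample estimation for the mean of a stationary random sequence. \textit{Ann. Statist.} 2, 1095--1107.

\bibitem[Bakirov and Sz\'ekely(2006)]{bakirov2006} Bakirov, N.K., Sz\'ekely, G.J. (2006). Student's $t$-test for Gaussian scale mixtures. \textit{J. Math. Sci.} 139, 6497--6505.

\bibitem[B{\l}aszczyszyn et~al.(2019)]{byy2019} B{\l}aszczyszyn, B., Yogeshwaran, D., Yukich, J.E. (2019). Limit theory for geometric statistics of point processes having fast decay of correlations. \textit{Ann. Probab.} 47, 835--895.

\bibitem[Costin and Lebowitz(1995)]{costin1995} Costin, O., Lebowitz, J.L. (1995). Gaussian fluctuation in random matrices. \textit{Phys. Rev. Lett.} 75, 69--72.

\bibitem[Dolgopyat and Hafouta(2023)]{dolgopyat2023} Dolgopyat, D., Hafouta, Y. (2023). A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. \textit{Probab. Theory Related Fields} 186, 439--476.

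\bibitem[Eicker(1963)]{eicker1963} Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. \textit{Ann. Math. Statist.} 34, 447--456.

\bibitem[Eisenbud(1995)]{eisenbud1995} Eisenbud, D. (1995). \textit{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, New York.

\bibitem[Fernique(1967)]{fernique1967} Fernique, X. (1967). Processus lin\'eaires, processus g\'en\'eralis\'es. \textit{Ann. Inst. Fourier} 17, 1--92.

\bibitem[Frisch(1967)]{frisch1967} Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. \textit{Invent. Math.} 4, 118--138.

\bibitem[Gordin(1969)]{gordin1969} Gordin, M.I. (1969). The central limit theorem for stationary processes. \textit{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem[Heinrichs(2026)]{heinrichs2026} Heinrichs, F. (2026). A functional central limit theorem for localized partial sums of non-stationary time series. arXiv:2607.17697.

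\bibitem[Ibragimov and M\"uller(2010)]{ibragimov2010} Ibragimov, R., M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \textit{J. Bus. Econom. Statist.} 28, 453--468.

\bibitem[Janson(1988)]{janson1988} Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \textit{Ann. Probab.} 16, 305--312.

\bibitem[Jirak and Wu(2026)]{jirak2026} Jirak, M., Wu, W.B. (2026). Uniform and nonuniform Berry--Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

\bibitem[Lahiri and Robinson(2016)]{lahiri2016} Lahiri, S.N., Robinson, P.M. (2016). Central limit theorems for long range dependent spatial linear processes. \textit{Bernoulli} 22, 345--375.

\bibitem[Malyshev(1975)]{malyshev1975} Malyshev, V.A. (1975). The central limit theorem for Gibbsian random fields. \textit{Soviet Math. Dokl.} 16, 1141--1145.

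\bibitem[Martin(1988)]{martin1988} Martin, Ph.A. (1988). Sum rules in charged fluids. \textit{Rev. Modern Phys.} 60, 1075--1127.

\bibitem[Martin and Yalcin(1980)]{martin1980} Martin, Ph.A., Yalcin, T. (1980). The charge fluctuations in classical Coulomb systems. \textit{J. Stat. Phys.} 22, 435--463.

\bibitem[Matsumura(1986)]{matsumura1986} Matsumura, H. (1986). \textit{Commutative Ring Theory}. Cambridge University Press.

\bibitem[Nazarov and Sodin(2011)]{nazarov2011} Nazarov, F., Sodin, M. (2011). Fluctuations in random complex zeroes: asymptotic normality revisited. \textit{Int. Math. Res. Not.} 2011, 5720--5759.

\bibitem[Nazarov and Sodin(2012)]{nazarov2012} Nazarov, F., Sodin, M. (2012). Correlation functions for random complex zeroes: strong clustering and local universality. \textit{Comm. Math. Phys.} 310, 75--98.

\bibitem[Peligrad and Utev(1997)]{peligrad1997} Peligrad, M., Utev, S. (1997). Central limit theorem for linear processes. \textit{Ann. Probab.} 25, 443--456.

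\bibitem[Rider and Vir\'ag(2007)]{rider2007} Rider, B., Vir\'ag, B. (2007). Complex determinantal processes and $H^1$ noise. \textit{Electron. J. Probab.} 12, 1238--1257.

\bibitem[Rosenblatt(1961)]{rosenblatt1961} Rosenblatt, M. (1961). Some comments on narrow band-pass filters. \textit{Quart. Appl. Math.} 18, 387--393.

\bibitem[Sodin and Tsirelson(2004)]{sodin2004} Sodin, M., Tsirelson, B. (2004). Random complex zeroes, I. Asymptotic normality. \textit{Israel J. Math.} 144, 125--149.

\bibitem[Soshnikov(2002)]{soshnikov2002} Soshnikov, A. (2002). Gaussian limit for determinantal random point fields. \textit{Ann. Probab.} 30, 171--187.

\bibitem[Wu(2005)]{wu2005} Wu, W.B. (2005). Nonlinear system theory: another look at dependence. \textit{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\bibitem[Zhou(2013)]{zhou2013} Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. \textit{J. Amer. Statist. Assoc.} 108, 726--740.

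\end{thebibliography}

\end{document}
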